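# A Short Proof of a Corrected Dilemma Theorem for a Reach-Avoid Game with Unknown Attacker Speeds and Ordered Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short, self-contained proof of the dilemma theorem of Wu, Tan, Wang and Han, in corrected form. Two Attackers with private maximum speeds try to reach a half-plane guarded by a faster Defender. From a forcing state, slow motion makes the Defender rule out some speed pair. A wrong guess lowers its payoff, and no guess raises it. Payoffs are measured by the better of the two announced capture orders, which is the quantity the original analysis computes, and the forcing conditions are read as inequalities between angles. The proof writes the critical speeds as minima of distance ratios and never computes their rates. One example shows that the original no-risk claim is false without an extra stopping rule, which we supply. Another shows that the value can be larger if the Defender may leave the order open.

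## I. Introduction

In a reach-avoid game, attackers head for a target and defenders try to intercept them first [2]. For two Attackers and one Defender (2A1D) with complete information, the usual approach solves the game for each capture order and selects the better one [3].

Private speeds make deception possible. Shishika, Von Moll, Maity and Dorothy [4] introduced information-limiting strategies and showed that attackers with two possible speeds can force a turret to guess. Wu, Tan, Wang and Han [1], extending the critical speed method of [1, refs. 16 and 17], treated a mobile Defender and heterogeneous speeds in continuous ranges. Their main result [1, Theorem 2] asserts that a slow-speed strategy forces a guess at no risk to the Attackers. The model, the strategy and the state sets used below are theirs.

Their proof, the only one we know, imports the barriers of two complete information games. It then obtains the critical speeds as implicit functions, differentiates them, proves two guessing lemmas, and separates four terminal cases.

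This letter (i) expresses the critical speeds as distance ratios, (ii) proves the theorem from three short lemmas, assuming no result on differential games, and (iii) identifies two errors in [1] by explicit examples. Our statement differs from the printed one in three respects.

1. *Stopping rule.* The printed no-risk claim is false (Example 1). For one class of initial states we add a stopping rule.
2. *Value.* We use the best value over announced capture orders. In [1, Lemma 5] this is identified with the value under a free order, but the two can differ (Example 2). For the free-order value we prove only the forced guess on $\mathcal Q_0$ (Remark 3).
3. *Forcing conditions.* We compare angles where [1] compares their cosines. This covers every case to which the argument of [1] applies (Remark 2).

The tools are classical: Apollonius discs [2], Petrosyan's parallel pursuit [5], and freezing a minimizer, as in Danskin's theorem [6]. The idea that the Defender faces two incompatible sets of headings is that of [1]. Competing headings are also compared through the triangle inequality for angles in [7].

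Section II formulates the problem, and Sections III and IV compute the value. Section V proves the theorem, and Section VI gives the examples.

*Notations.* We write $\langle a\rangle=a/\|a\|$, $y(a)$ for the height of a point, and $\angle(a,b)\in[0,\pi]$ for the angle between two vectors. Always $\{i,j\}=\{1,2\}$. Inequalities between pairs are componentwise.

## II. Problem Formulation

The state $\mathbf x=(a_1,a_2,d)$ lists the planar positions of the Attackers $A_1,A_2$ and the Defender. Their velocities are measurable, with norms at most $v_1$, $v_2$ and $1$, where $v=(v_1,v_2)\in(0,1)^2$. The target is $\mathcal T=\{q:y(q)\le0\}$.

An Attacker is removed when it enters $\mathcal T$ or is captured, that is, met by the Defender outside $\mathcal T$. The payoff is the number of captures.

Let $J^i(\mathbf x,v)$ be the min-max payoff of the complete information game in which $A_j$ may be captured only once $A_i$ has been removed. As in [1], the Defender maximizes against a given strategy of the Attackers, so it may use their current velocities. The value is

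$$J^*(\mathbf x,v)=\max\{J^1(\mathbf x,v),J^2(\mathbf x,v)\}.\tag{1}$$

The order enters only through this benchmark. While the Attackers conceal their speeds, the Defender may move in any way.

**Assumption 1.** Only the Attackers know their true speed pair $v^{\max}\in(0,1)^2$. A lower bound $p\le v^{\max}$ with $p\in(0,1)^2$ is public.

## III. Preliminaries

For $0\le s<1$, the Apollonius disc of $A_k$ is

$$K_k(s)=\{c:\|c-a_k\|\le s\|c-d\|\}.\tag{2}$$

Its center is $(a_k-s^2d)/(1-s^2)$ and its radius is $s\|a_k-d\|/(1-s^2)$.

**Lemma 1.** Ignore the target. The Defender can meet $A_k$ at some time $t^*$ and point $c^*$, with $A_k$ staying in its initial disc $K=K_k(v_k)$, in such a way that for every $q$,

$$t^*+\|q-c^*\|\le\max_{c\in K}\big(\|c-d\|+\|q-c\|\big).\tag{3}$$

*Proof.* Here $a_k$ and $d$ are the initial positions, and we may assume $R=\|a_k-d\|>0$. The Defender answers the velocity $u(t)$ with $u_D=u+\lambda\langle a_k-d\rangle$, where $\lambda(t)\ge1-v_k$ makes $\|u_D\|=1$. The players meet when $\int_0^{t^*}\lambda\,dt=R$.

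The point

$$c(t)=a_k+Ru/\lambda=d+Ru_D/\lambda$$

satisfies $\|c(t)-d\|=R/\lambda$ and lies in $K$. Under the probability measure $\lambda\,dt/R$, the mean of $c(t)$ is $c^*$ and the mean of $\|c(t)-d\|$ is $t^*$. Convexity of the norm gives (3).

At time $s\le t^*$ the Attacker is at $a_k+\int_0^s(c(t)-a_k)\lambda\,dt/R$, a convex combination of points of $K$. ∎

## IV. The Critical Speeds and Critical Speed Pairs

Define

$$\mu_k=\inf_{q\in\mathcal T}\frac{\|q-a_k\|}{\|q-d\|},\qquad
h_i(s)=\inf_{q\in\mathcal T,\ c\in K_i(s)}\frac{\|q-a_j\|}{\|c-d\|+\|q-c\|}.\tag{4}$$

Each is read as $0$ once the Attacker in its numerator is in $\mathcal T$. The ratios tend to $1$ as $\|q\|\to\infty$. Hence $h_i\le\mu_j\le1$, and an infimum below $1$ is attained.

Where they are positive, these functions are locally Lipschitz in $(\mathbf x,s)$. To see this, parametrize $K_i(s)$ by the unit disc and invert the ratios. Locally, numerators and denominators are uniformly Lipschitz and differ by a bounded amount, and the denominators stay away from $0$. So the inverted ratios share a Lipschitz constant. Their supremum inherits it and is at least $1$.

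**Lemma 2.** $J^*\ge1$ if and only if $v_i<\mu_i$ for some $i$. Moreover, $J^*=2$ if and only if $v_i<\mu_i$ and $v_j<h_i(v_i)$ for some $i$. In particular, both conditions define open sets of states.

*Proof.* Suppose an Attacker runs straight to a point at full speed. A Defender who meets it on the way could go on to reach that point strictly earlier. Thus $A_i$ cannot be met before it arrives at a chosen point of $K_i(v_i)$. If $v_i\ge\mu_i$, this disc meets $\mathcal T$ and $A_i$ escapes. If $v_i<\mu_i$, the disc misses $\mathcal T$ and Lemma 1 gives $J^i\ge1$.

Now let $v_i<\mu_i$. If $v_j\ge h_i(v_i)$, take a minimizer $(c,q)$ in (4). Let $A_i$ run to $c$ and wait, while $A_j$ runs to $q$. The Defender must visit $c$ first, so it cannot reach $q$ earlier than $A_j$. Hence $J^i\le1$.

If $v_j<h_i(v_i)$, capture $A_i$ by Lemma 1. By (3), every $q\in\mathcal T$ satisfies

$$\|q-a_j\|-v_jt^*>v_j\|q-c^*\|.$$

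So at time $t^*$ the Attacker $A_j$ has not entered $\mathcal T$, and its current disc misses $\mathcal T$. A second use of Lemma 1 gives $J^i=2$. ∎

The state sets of [1] involve the least height that $A_j$ can reach when $A_i$ is pursued first:

$$\hat J_i(\mathbf x,v)=\min\big\{y(q):\ \|q-a_j\|\le v_j(\|c-d\|+\|q-c\|),\ c\in K_i(v_i)\big\}.\tag{5}$$

By convexity, $c$ may be taken on the boundary circle. Equation (7) of [1] is this minimum, parametrized by the angle of $c$ and the heading of $A_j$.

Moving $q$ a distance $r$ toward $a_j$ adds at least $(1-v_j)r$ of slack to the constraint. It follows that $\hat J_i$ is continuous in $\mathbf x$. It also follows, for $a_j\notin\mathcal T$, that $\hat J_i<0$ exactly when the constraint holds strictly at some $q\in\mathcal T$. Therefore

$$\hat J_i(\mathbf x,v)\ \text{ has the sign of }\ h_i(v_i)-v_j.\tag{6}$$

When $0<\mu_k<1$, the disc $K_k(\mu_k)$ touches $\mathcal T$ at its lowest point $q_k$, which depends continuously on $\mathbf x$. This and (6) show that $\mu_k$ and $h_i$ are the functions defined implicitly in [1].

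## V. Main Results

### A. Mismatching order states and the deceptive strategy

As in [1], we work where $\mu_1,\mu_2<1$, so that $q_1,q_2$ exist. Put

$$\mathcal C=\{\mathbf x:\ p_k<\mu_k<1,\ k=1,2\}.$$

**Remark 1.** These are the mismatching order states of [1], at which each order is strictly better for some $v>p$. Indeed, if $\mu_i\le p_i$, then $A_i$ always escapes and $J^i\le J^j$. Conversely, let $\mathbf x\in\mathcal C$ and $v_i\in(p_i,\mu_i)$, so that $J^i\ge1$. The points of $\partial\mathcal T$ nearer to $a_j$ than to $d$ include $q_j$, hence a half-line. For $v_j$ near $1$, $A_j$ can run safely to one so remote that $A_i$ enters $\mathcal T$ first. Then $J^j=0$.

The slow-speed strategy, which does not depend on $v^{\max}$, is

$$\dot a_k=u_k:=p_k\langle q_k-a_k\rangle,\qquad k=1,2.\tag{7}$$

Write $V=J^*(\cdot,v^{\max})$ and $G=\max_i\hat J_i(\cdot,v^{\max})$. For a fixed $\varepsilon>0$, the motivation set, warning set and exit time are

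$$\mathcal M=\{V\ge1\},\qquad \mathcal W=\{-\varepsilon\le G<0\},$$

$$t_d=\inf\{t:\mathbf x(t)\notin(\mathcal C\cap\mathcal M)\setminus\mathcal W\}.$$

Along a trajectory we write $V(t)$ for $V(\mathbf x(t))$, and likewise $G(t)$ and $\mu_k(t)$.

### B. The guess of the Defender

**Definition 1** ([1]). The Defender *guesses against* $\nu\in[p_1,1)\times[p_2,1)$ at time $t>0$ if, for some $\delta>0$,

$$J^*(\mathbf x(t'),\nu)>J^*(\mathbf x(t''),\nu)\quad\text{whenever }0<t'<t<t''<t+\delta.$$

The guess is *incorrect* if $\nu=v^{\max}$, and *correct* otherwise.

**Lemma 3.** Let $f$ be Lipschitz on $[0,\tau]$ with $\min f<f(0)$. Then there is $t\in(0,\tau)$ such that $f>f(t)$ on $[0,t)$ and $f<f(t)$ on some interval $(t,t+\delta)$.

*Proof.* The running minimum $m(t)=\min_{[0,t]}f$ is Lipschitz, nonincreasing and nonconstant. So there is $t\in(0,\tau)$ at which $f$ and $m$ are differentiable and $m'(t)<0$. We have $f(t)=m(t)$, since otherwise $m$ would be constant near $t$. Thus $f-m\ge0$ is minimal at $t$, and $f'(t)=m'(t)<0$. For $s<t$, we have $f(s)\ge m(s)>m(t)$. ∎

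### C. The dilemma

For $\mathbf x\in\mathcal C$, let $\eta_k=\langle q_k-d\rangle$ and $\alpha_k=\arccos(p_k/\mu_k)$. The forcing set is $\mathcal Q=\mathcal Q_0\cup\mathcal Q_1\cup\mathcal Q_2$. A state lies in $\mathcal Q_0$ if

$$\angle(\eta_1,\eta_2)>\alpha_1+\alpha_2.\tag{8}$$

It lies in $\mathcal Q_i$ if there are a pair $\nu>p$ and a minimizer $(c,q)$ in (5) for $v=\nu$ such that

$$h_j(\nu_j)<\nu_i<\mu_i,\qquad \nu_j=h_i(\nu_i),\tag{9}$$

$$\angle(\zeta,\eta_j)>\arccos\sigma+\alpha_j.\tag{10}$$

Here

$$\zeta=\langle c-d\rangle,\qquad F=\hat J_i(\cdot,\nu),\qquad
\sigma=-\frac{u_1\cdot\nabla_{a_1}F+u_2\cdot\nabla_{a_2}F}{\|\nabla_dF\|}.$$

As in [1], the definition of $\sigma$ presupposes that $F$ is differentiable at $\mathbf x$ with $\nabla_dF\ne0$. If there are several minimizers, $F$ may instead be the branch of (5) in which the direction of $c-a_i$ is held fixed. In either case $F\ge\hat J_i(\cdot,\nu)$, and $F(\mathbf x)=0$ by (6).

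**Remark 2.** In [1], condition (9) is written with the inverse of $h_2$. The printed $\sigma$ for $i=2$ interchanges the two Attackers' gradients, which we take to be a misprint.

Conditions (8) and (10) are printed with cosines taken on both sides. They are used through [1, Lemma 10], which requires both angles on the right to be acute. The two forms are equivalent whenever those angles sum to at most $\pi$, as they always do in (8). We make no claim about states, if any exist, that satisfy the cosine form with a larger sum.

**Theorem 1.** Let Assumption 1 hold, let $J^*$ be given by (1) and $\mathcal Q$ by (8)–(10), and let $\mathbf x(0)\in(\mathcal C\cap\mathcal M\cap\mathcal Q)\setminus\mathcal W$. The Attackers follow (7), and the Defender moves arbitrarily. Set $T=t_d$, unless

$$V(0)=1\quad\text{and}\quad G(0)\ge0.\tag{11}$$

In that case let $T$ be the earlier of $t_d$ and the first contact with the closure of $\{V=2\}$.

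(i) *A guess is forced.* In every initial interval $(0,\tau)$ during which (7) is played, the Defender guesses against a pair outside $(\mu_1(0),1]\times(\mu_2(0),1]$. In particular, it does so before $T$ whenever $T>0$.

(ii) *Correct guesses gain nothing, and the Attackers run no risk.* We have $V(t)\le V(0)$ for all $t\le T$.

(iii) *An incorrect guess lowers the payoff.* If one is made at time $t\le T$, then $V(t)<V(0)$.

By continuity, $T>0$ except possibly at the ties $G(0)=0$ and $\mathbf x(0)\in\partial\{V=2\}$. By Lemma 2 and (6), case (11) arises only if $G(0)=0$ or $v_k^{\max}\ge\mu_k(0)$ for some $k$.

*Proof.* (i) We follow two critical speeds along the trajectory. For $\mathbf x(0)\in\mathcal Q_0$ they are $\mu_1(t)$ and $\mu_2(t)$. For $\mathbf x(0)\in\mathcal Q_i$ they are $\mu_j(t)$ and $g(t)=h_i(\mathbf x(t),\nu_i)$.

Shrink $\tau$ so that $\mathbf x(t)\in\mathcal C$ on $[0,\tau]$. These speeds are then Lipschitz in $t$. In the case of $\mathcal Q_i$, continuity and (9) let us also require

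$$p_j<g(t)<1,\qquad h_j(\mathbf x(s),g(t))<\nu_i<\mu_i(s)\qquad(s,t\in[0,\tau]).\tag{12}$$

*Step 1: one of the two speeds falls below its initial value.* Suppose not. Choose $t_n\downarrow0$ such that $(d(t_n)-d(0))/t_n$ converges to some $w$, with $\|w\|\le1$. In this step $q_k,u_k,\eta_k,\alpha_k,\zeta,\sigma$ keep their initial values. Since (7) is continuous, $a_k(t)=a_k(0)+tu_k+o(t)$.

If $\mu_k$ is one of the two speeds, then (4) gives

$$\|q_k-a_k(t)\|-\mu_k(0)\|q_k-d(t)\|\ge0,$$

with equality at $t=0$. Dividing by $t=t_n$ and passing to the limit, we obtain

$$w\cdot\eta_k\ge p_k/\mu_k(0)=\cos\alpha_k.\tag{13}$$

In the case of $\mathcal Q_i$, displace $d(0)$ by any $z$ with $z\cdot\zeta\le0$. This does not decrease $\|c-d\|$, so $(c,q)$ stays feasible in (5) and $F$ does not increase. Hence $\nabla_dF=\|\nabla_dF\|\zeta$. Moreover, $g(t)\ge\nu_j$ and (6) give $F(\mathbf x(t))\ge0=F(\mathbf x(0))$. The same limit yields

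$$w\cdot\zeta\ge\sigma.\tag{14}$$

Extend $w$ to a unit vector of $\mathbb R^3$ by adding a third coordinate. By (13), its angle with $\eta_k$ is at most $\alpha_k$. In the case of $\mathcal Q_i$, its angle with $\zeta$ is at most $\arccos\sigma$ by (14). The triangle inequality for angles now contradicts (8) or (10).

*Step 2: the fall is a guess.* Apply Lemma 3 to the speed that falls, and let $t$ be the resulting time.

If that speed is $\mu_k$, assign the speed $\mu_k(t)$ to $A_k$. Assign to the other Attacker a speed below $1$ that exceeds its critical speed throughout $[0,\tau]$. By Lemma 2, the value for this pair is at least $1$ before $t$ and is $0$ just after $t$.

If that speed is $g$, assign $\nu_i$ to $A_i$ and $g(t)$ to $A_j$. By Lemma 2 and (12), the value for this pair is $2$ before $t$ and is $1$ just after $t$.

In both cases the pair exceeds $p$, so the Defender guesses against it. Since $\mu_k(t)<\mu_k(0)$ in the first case and $\nu_i<\mu_i(0)$ in the second, the pair lies outside the stated rectangle.

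(ii) Only $V(0)=1$ needs an argument. As $\{V=2\}$ is open, it suffices to show that the state avoids this set before $T$. In case (11) this holds by the choice of $T$. Otherwise $G(0)<-\varepsilon$, and by continuity $G<-\varepsilon$ before $t_d$. But $V=2$ implies $G>0$, by Lemma 2 and (6).

(iii) The sets $\{V\ge1\}$ and $\{V=2\}$ are open, so $V(t)\le V(t'')$ for $t''$ slightly larger than $t$. For $t'\in(0,t)$, Definition 1 and (ii) give

$$V(t)\le V(t'')<V(t')\le V(0).\qquad∎$$

**Remark 3.** The first paragraph of the proof of Lemma 2 also applies when the capture order is free. On $\mathcal Q_0$, the proof of (i) uses nothing else about the value. Thus (i) holds there for the free-order value as well.

## VI. Examples on the Dilemma Conditions

**Example 1** (stopping only at $t_d$ is risky). Take

$$d=(0,2),\quad a_1=(-3,2),\quad a_2=(3,2),\quad p=(\tfrac25,\tfrac1{10}),\quad v_2^{\max}=\tfrac1{10}.$$

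The discs $K_1(\frac12)$ and $K_2(\frac12)$ have centers $(-4,2)$ and $(4,2)$ and radius $2$. So $\mu_1=\mu_2=\frac12$, $q_1=(-4,0)$ and $q_2=(4,0)$. Since $\eta_1\cdot\eta_2=-\frac35$ and $\cos\alpha_1=\frac45$, we have $\angle(\eta_1,\eta_2)=\alpha_1+\frac\pi2$. Hence $\mathbf x(0)\in\mathcal C\cap\mathcal Q_0$.

For $c\in K_1(\frac12)$ and $q\in\mathcal T$, we have $\|c-d\|\le6$, $\|c-a_2\|\le9$ and $\|q-a_2\|\ge2$. Therefore $h_1(\frac12)\ge\frac2{17}>v_2^{\max}$.

Let the Defender move toward $(-4,0)$ at unit speed. The lowest point of $K_1(\frac12)$ has height

$$\tfrac13\big(4y(a_1)-y(d)-2\|a_1-d\|\big),$$

whose derivative at $t=0$ under (7) is $1/(3\sqrt5)>0$. So $\mu_1(t_1)>\frac12$ for all small $t_1>0$.

Fix such a $t_1$ and take $v_1^{\max}\in(\frac12,\mu_1(t_1))$. If $t_1$ is small enough, continuity gives $\mathbf x(t)\in\mathcal C\cap\mathcal M$ and $G(t)>0$ on $[0,t_1]$. Thus $t_1<t_d$ for every $\varepsilon$. Yet $V(0)=1$ and $V(t_1)=2$ by Lemma 2.

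At time $0$, $A_1$ could have escaped. At time $t_1$, the Defender can capture both Attackers. So the no-risk claim of [1, Theorem 2] fails, whether or not the order is announced.

**Example 2** (a free order changes the value). Take $a_1=a_2=(0,1)$, $d=(-9,0)$ and $v_1=v_2=\frac1{10}$. Choosing $c=a_i$ and $q=(0,0)$ in (4) gives $h_i\le1/(\sqrt{82}+1)<\frac1{10}$. Hence $J^*\le1$.

A Defender with a free order can first run to the origin, arriving at time $9$. Each $A_k$ is then within $0.9$ of $(0,1)$. If $\rho_k$ is its distance from the origin, its height is at least $\sqrt{0.19}\,\rho_k>0.4\rho_k$.

Label the Attackers so that $\rho_1\le\rho_2$, and restart the clock. The Defender meets $A_1$ at a time $t_1\le\rho_1/0.9$, and then $A_2$ by time

$$t_1+(\rho_2+1.1\,t_1)/0.9<4\rho_2.$$

Each $A_k$ descends less than $0.4\rho_k$, so both are captured. Thus [1, Lemma 5] fails for the free-order value. The benefit of leaving the order open is known in minimum-time pursuit from Breakwell and Hagedorn [8].

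## VII. Conclusion

Once the critical speeds are written as distance ratios, the dilemma takes two steps. No velocity of the Defender preserves both of two critical speeds, and a Lipschitz critical speed that falls produces a guess. This proves the theorem of [1] for the announced-order value, with the forcing conditions in angle form and one added stopping rule. The corresponding statement for a free capture order remains unproved beyond Remark 3.
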